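# Confidence Regions of Minimax Order for Simulation-Based Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large least squares problem, restricted to $s$ basis functions, is to be solved from $T$ entries of its matrix. Wang, Polydorides, and Bertsekas gave a confidence region for this task that rests on a Gaussian approximation. Its radius grows like $1/\lambda$, where $\lambda$ is the smallest eigenvalue of the normal equations. We construct a computable, finite-sample $(1-\theta)$-confidence region. We assume only a known second-moment bound on the samples, scaled to one, and $\lambda T\ge C_0\,s\log(1/\theta)\log^9T$ for an absolute constant $C_0$. For a bounded solution and a sufficiently small residual, the radius is $O\big(\sqrt{(s+\log(1/\theta))/(\lambda T)}\big)$. Under the same assumptions, we determine up to absolute constants the best worst-case radius of any adaptive method, over problems with solution norm at most 1 and residual at most $\rho$. This holds for $s\ge2$, $\lambda\le1/(256s)$, $0<\rho\le1$, and $\theta\le1/16$. The optimal radius contains an unavoidable logarithmic term. We also show that methods reading a bounded number of entries per row cannot improve on the factor $1/\lambda$.

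## 1 Introduction

Let $A$ be an $m\times n$ matrix that is too large to be read in full. Let $b\in\Re^m$, let $\zeta$ be a positive probability distribution on the rows, and let $\Phi$ be an $n\times s$ matrix of basis functions with rows $\phi(j)'$. The subject of this paper is the problem

$$\min_{r\in\Re^s}\|A\Phi r-b\|_\zeta^2, \tag{1}$$

where $\|x\|_\zeta^2=\sum_i\zeta_ix_i^2$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=x'Hx$. If $\psi_i'$ is the $i$th row of $A\Phi$, a solution $r^*$ satisfies $Gr^*=c$, where

$$G=\sum_i\zeta_i\psi_i\psi_i',\qquad c=\sum_i\zeta_i\psi_ib_i.$$

Wang, Polydorides, and Bertsekas [WPB09], building on [BY09], estimate $G$ and $c$ from sampled index triples $(i,j,\bar j)$, each of which requires two entries of one row. Their main result, Prop. 4, is a confidence region for a regularized solution of the estimated system. It treats the simulation noise as Gaussian, and its radius involves the unknown noise covariance. Without regularization, the radius scales as $\|G^{-1}\|/\sqrt T$ for $T$ samples. Thus it involves the *square* of the reciprocal of the smallest weighted singular value of $A\Phi$.

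Later work has provided stabilized iterations for nearly singular systems [WB14], and finite-sample theory for linear systems observed with noise [PS12], [MPW23], [XWN24]. Sampling a row twice has also been analyzed in Bellman residual minimization [MMLG10] and in learning from noisy data [CSS11]. These analyses take the sampling scheme as given. We will show that no processing of independent triples, with rows drawn from $\zeta$, can remove the factor $\|G^{-1}\|$ in the worst case. We therefore optimize over the sampling as well as the estimate.

Suppose that for each row $i$ we can draw a column $j$ with known probabilities $p_{ij}$, positive whenever $a_{ij}\phi(j)\ne0$. A *sample of row $i$* is the vector

$$X=\big(a_{ij}\phi(j)/p_{ij},\ b_i\big)\in\Re^{s+1}.$$

It costs one entry of $A$, and its mean is $z_i=(\psi_i,b_i)$. Writing $E_i$ for expectation given the row, we assume throughout that

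$$E_i\|X\|^2\le1,\qquad i=1,\dots,m. \tag{2}$$

Any known bound on these second moments can be brought to this form by scaling $A$ and $b$.

Fix $\theta\in(0,1/16]$ and an integer $T\ge3$, and put

$$t=\log(1/\theta),\qquad \Lambda=\log T,\qquad \lambda_T=C_0\,s\,t\,\Lambda^9/T,$$

where $C_0$ is a sufficiently large absolute constant. Let $\ell(q)=q\log(e/q)$ for $q\in(0,1]$, with $\ell(0)=0$ and $\ell(q)=1$ for $q>1$. Define

$$F(x,y)=x+y+\ell\big(\min\{x,y\}\big),\qquad V(\lambda,y)=F(s\lambda,y)+t\,F(\lambda,y). \tag{3}$$

The contributions of the paper are the following.

- **A finite-sample confidence region** (Prop. 7). It is computed from at most $T$ samples, uses no Gaussian approximation, and allows regularization. It is valid when the smallest eigenvalue of the regularized matrix lies in $[\lambda_T,1]$. The method need not know this eigenvalue, the residual, or the norm of the solution.

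- **The optimal radius** (Prop. 9). Consider the problems satisfying Eq. (2), $G\succeq\lambda I$, $\|r^*\|\le1$, and $\|A\Phi r^*-b\|_\zeta\le\rho$. If $s\ge2$, $\lambda_T\le\lambda\le1/(256s)$, and $0<\rho\le1$, then the smallest radius that a method reading $T$ entries can guarantee with confidence $1-\theta$ is, within absolute constants,
$$\min\left\{1,\ \frac1\lambda\sqrt{\frac{V(\lambda,\rho^2)}{T}}\right\}. \tag{4}$$

- **A separation from triple sampling** (Prop. 10). On the same class, a method that reads two entries per row has radius at least a constant times $\min\{1,\lambda^{-1}\sqrt{t/T}\}$, however small $\rho$ is.

When $\ell(\rho^2)\le\lambda$, the radius (4) is of order $\sqrt{(s+t)/(\lambda T)}$, so $\|G^{-1}\|$ is replaced by its square root. The two main terms, $\lambda^{-1/2}$ and $\rho/\lambda$, resemble those of deterministic least squares perturbation theory [Wed73]. The logarithmic term has no counterpart there. For example, when $s$ is fixed and $\rho^2=\lambda$, the optimal radius is of order $\sqrt{t\log(1/\lambda)/(\lambda T)}$. All these comparisons concern the worst case. For a particular smooth kernel, the sampling distributions of [WPB09] may give a smaller error.

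The construction draws on several earlier ideas. The number of inner samples for estimating a quadratic functional of a conditional mean was optimized by Sun, Apley, and Staum [SAS11]. Row sampling for least squares with exactly known rows is treated, for example, in [DCMW19] and [AHNX25]. Our row selection is a form of Russian roulette with inverse probability weights, related to the randomized truncation of [RG15]. Early abandonment of uninformative coins appears in [JHR16] and in Lee and Valiant [LV21], who also reduce adaptive lower bounds to a single coin. We further use successive halving of a ridge parameter as in [KLM+17], matrix multiplicative weights [AK16], and Halton's idea of sequential correction [Hal62].

Section 2 describes the method, and Section 3 analyzes its sampling steps. Section 4 derives the confidence region, and Section 5 proves the lower bounds. The letter $C$ denotes positive absolute constants, which may change between occurrences and do not depend on $C_0$.

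## 2 Regularization and Correction Methodology

Choose a regularization parameter $\beta\ge0$ and a prior guess $\bar r$, and let

$$H=G+\beta I,\qquad \lambda=\lambda_{\min}(H),\qquad r_\beta^*=H^{-1}(c+\beta\bar r).$$

For invertible $G$, this is the regularized solution of [WPB09] with their weight matrix taken equal to $G$. In Sections 2–4 we assume that

$$\lambda_T\le\lambda\le1. \tag{5}$$

In particular, $s\le T$ and $\log(e/\lambda)\le\Lambda$. The left inequality in Eq. (5) holds for every $G$, singular or not, if $\beta\ge\lambda_T$.

Let $Q=\sum_i\zeta_iz_iz_i'$. By Eq. (2), $\|z_i\|\le1$ and $Q\preceq I$. For $r\in\Re^s$, put

$$R(r)=\sqrt{1+\|r\|^2},\qquad v(r)=\frac{(r,-1)}{R(r)},\qquad y(r)=v(r)'Qv(r)=\frac{\|A\Phi r-b\|_\zeta^2}{R(r)^2}.$$

Note that $y(r)\in[0,1]$. The method has three steps.

**(i) Pilot estimate.** Let $\gamma$ be the power of $1/2$ in $\big(\lambda_T/(4\Lambda),\lambda_T/(2\Lambda)\big]$. Use Prop. 3, with failure probability $\theta/2$, to find a symmetric $\hat Q$ such that

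$$\pm(\hat Q-Q)\preceq\tfrac1{10}(Q+\gamma I). \tag{6}$$

Let $\hat G$ be its upper left $s\times s$ block, and set

$$\hat H=\hat G+\beta I,\quad \hat\lambda=\lambda_{\min}(\hat H),\quad \hat y(r)=v(r)'\hat Qv(r),\quad M=\hat\lambda^{1/2}\hat H^{-1/2}\,[\,I\ \ 0\,].$$

**(ii) Corrections.** Let $k_1=\lceil\log_2T\rceil$ and $r_{k_1}=0$. For $k=k_1,\dots,1$, put

$$N_k=\lfloor T/(C_1k^2)\rfloor,\qquad \delta_k=2^{-k-3}\theta.$$

Design a sampling rule by Prop. 4, with failure probability $\delta_k$. Run $N_k$ independent trials of Prop. 5, each with mean $MQv(r_k)$. Combine them into an estimate $\hat\mu_k$ by the estimator (a) below, at level $\delta_k$. Then set

$$\hat g_k=R(r_k)\hat\lambda^{-1/2}\hat H^{1/2}\hat\mu_k,\qquad r_{k-1}=r_k-\hat H^{-1}\big(\hat g_k+\beta(r_k-\bar r)\big). \tag{7}$$

If $\hat\mu_k$ were exact, $\hat g_k$ would equal $Gr_k-c$.

**(iii) Output.** Return $\hat r=r_0$, $\hat H$, and the radius $\hat\sigma$ given by

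$$\hat\sigma^2=C_2\,\frac{R(\hat r)^2\,V(\hat\lambda,\bar y)}{\hat\lambda T},\qquad \bar y=2\big(\hat y(\hat r)+\gamma\big). \tag{8}$$

Here $C_1$ and $C_2$ are absolute constants. Every step uses fresh samples. If a step is undefined or would exceed the budget $T$, the method stops with an arbitrary output.

We use three facts about $N$ independent, identically distributed trials, with $\delta\in(0,1/2]$.

(a) *Vector means* [LM19, Th. 1]. There is an estimator, depending only on $\delta$ and the data, with the following property. For vectors with mean $\mu$ and covariance $\Sigma$, and $N\ge C\log(2/\delta)$, with probability at least $1-\delta$,
$$\|\hat\mu-\mu\|^2\le C\big(\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta)\big)/N.$$
A polynomial-time estimator with this guarantee is given in [Hop20].

(b) *Matrix means* [Min18, Th. 3.1]. For symmetric $d\times d$ matrices $Y$ and a known bound $\sigma^2\ge\|EY^2\|$, there is a symmetric estimate of $EY$ whose spectral norm error is at most $\sigma\sqrt{2\log(2d/\delta)/N}$ with probability at least $1-\delta$.

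(c) *Total cost.* Suppose a trial uses at most $K'$ samples, and at most $\mu$ on average. Then the total $S$ exceeds $3\mu N$ with probability at most $e^{-\mu N/K'}$. This follows from $Ee^{S/K'}\le e^{(e-1)\mu N/K'}$ and Markov's inequality.

## 3 Sequential Importance Sampling, Its Design, and Variance Bounds

We would like to select row $i$ with probability proportional to $\|Bz_i\|^2$, for a suitable matrix $B$. The difficulty is that $z_i$ can only be learned by sampling the row. This section shows how to learn and select simultaneously, and then how to choose $B$.

### 3.1 Selecting a Row

Let $\|B\|\le1$, let $K=2^\kappa$ for an integer $\kappa\ge0$, and let $L\ge\kappa+1$. Given a row $i$, draw a single uniform variable $U\in[0,1]$. At stage $k=0,\dots,\kappa$, form two independent averages $\bar X,\tilde X$ of $2^k$ fresh samples each, and compute

$$g_k=2^{-k}+\|B\bar X\|^2+\|B\tilde X\|^2,\qquad f_k=\frac1K+\frac{g_k}L.$$

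If $U>f_k$, stop, reject the row, and set $\chi=0$. If the row passes every stage, accept it with weight $\chi=1/\pi$, where $\pi=\min\{1,f_0,\dots,f_\kappa\}$.

**Proposition 1** *Let $\pi_i^*=1/K+\|Bz_i\|^2/L$. Then*

$$E_i\chi=1,\qquad E_i\chi^2\le\min\{K,\ 1+21/\pi_i^*\}.$$

*The row is accepted with probability at most $4\pi_i^*$. The number of samples used is at most $4K$, and its mean is at most $18K\pi_i^*$.*

**Proof.** For the analysis, generate all the averages in advance. Then $\chi=\mathbf 1_{\{U\le\pi\}}/\pi$, with $U$ independent of $\pi$. Hence $E_i\chi=1$ and $E_i\chi^2=E_i[1/\pi]\le K$.

Let $w=\|Bz_i\|^2$, and suppose $w>0$. If $g_k<w/4$, both $B\bar X$ and $B\tilde X$ are at distance more than $\sqrt w/2$ from their mean. By Chebyshev's inequality and independence, this has probability at most $16/(4^kw^2)$. Since $1/g_k\le2^k$,

$$E_i\max_k\frac1{g_k}\le\frac4w+\sum_{k\ge0}2^k\min\Big\{1,\frac{16}{4^kw^2}\Big\}\le\frac{20}w.$$

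Therefore $E_i[1/\pi]\le1+\min\{K,20L/w\}\le1+21/\pi_i^*$. For $w=0$ this bound follows from $E_i[1/\pi]\le K$.

The probability of passing stage $k$ is at most

$$E_if_k\le\frac1K+\frac{3\cdot2^{-k}+2w}L.$$

For $k=\kappa$ this is at most $4\pi_i^*$. All stages together use fewer than $4K$ samples. The mean number is at most

$$2+\sum_{k<\kappa}2^{k+2}E_if_k\le6+\frac{8Kw}L+\frac{12\kappa}L\le18K\pi_i^*.\qquad■$$

### 3.2 Estimating Small Gram Matrices

The next proposition estimates a matrix of norm $O(1/K)$ at a cost nearly linear in $K$. It allows a random weight $\omega$, which will be needed in Section 3.3.

**Proposition 2** *Let $K\ge1$ be a power of two. Let $M$ have at most $s+1$ rows, with $\|M\|\le1$ and $MQM'\preceq(8/K)I$, and put $u_i=Mz_i$. Let $\epsilon\in(0,1]$, and let $\omega\in[0,1]$ be a statistic computed from at most $K/\epsilon$ samples of a row. Then*

$$S=\sum_i\zeta_i(E_i\omega)\,u_iu_i'$$

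*can be estimated within $\epsilon/K$ in spectral norm, with probability at least $1-\delta$, from at most $C\epsilon^{-3}K(s+\log K)\log(2s/\delta)$ samples.*

**Proof.** In one trial, draw $i$ from $\zeta$ and apply the selection rule with $B=M$ and $L=s+\kappa+1$. If the row is rejected, output $Y=0$. Otherwise use fresh samples to form, independently, the statistic $\omega$ and two averages $\bar u,\tilde u$ of $K$ copies of $MX$. Output

$$Y=\tfrac12\chi\,\omega\,(\bar u\tilde u'+\tilde u\bar u').$$

Then $EY=S$. Since $\sum_i\zeta_i\pi_i^*\le9/K$, Prop. 1 shows that a trial uses at most $7K/\epsilon$ samples, and at most $C/\epsilon$ on average.

Every square matrix $D$ satisfies $(D+D')^2\preceq2(DD'+D'D)$. Taking $D=\bar u\tilde u'$ gives

$$E_iY^2\preceq(E_i\chi^2)\big(\|u_i\|^2+1/K\big)\big(u_iu_i'+I/K\big).$$

Because $\|u_i\|^2+1/K\le\min\{2,L\pi_i^*\}$, the product of the first two factors is at most $23L$. Thus $\|EY^2\|\le CL/K$. Now apply facts (b) and (c) with $N=\lceil C\epsilon^{-2}KL\log(2s/\delta)\rceil$, stopping if the cost bound in (c) would be exceeded. ■

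**Proposition 3** *If $\gamma=2^{-k_0}$ with $k_0\ge1$, a matrix $\hat Q$ satisfying Eq. (6) can be found, with probability at least $1-\delta$, from at most $C\gamma^{-1}(s+k_0)\log(2sk_0/\delta)$ samples.*

**Proof.** We construct matrices $P_k$ with

$$\tfrac12(Q+2^{-k}I)\preceq P_k\preceq2(Q+2^{-k}I),$$

starting from $P_0=I$. Given $P_{k-1}$, let $K=2^k$ and $M=K^{-1/2}P_{k-1}^{-1/2}$. Then $\|M\|\le1$ and $MQM\preceq(2/K)I$.

Apply Prop. 2 with $\omega=1$, $\epsilon=1/40$, and failure probability $\delta/k_0$, obtaining $\hat S$. The matrix $\hat Q_k=M^{-1}\hat SM^{-1}$ satisfies

$$\pm(\hat Q_k-Q)\preceq\tfrac1{40}P_{k-1}\preceq\tfrac1{10}(Q+2^{-k}I).$$

So $P_k=\hat Q_k+2^{-k}I$ continues the induction. Take $\hat Q=\hat Q_{k_0}$, and sum the geometrically increasing costs. ■

### 3.3 Designing the Sampling Rule for a Correction

In this subsection, $M$ is an $s\times(s+1)$ matrix and $v$ is a unit vector. We write

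$$u_i=Mz_i,\qquad e_i=v'z_i,\qquad y=\sum_i\zeta_ie_i^2.$$

We assume that powers of two $K_1,K\ge1$ are given, and that

$$\|M\|\le1,\quad MQM'\preceq2\lambda I,\quad 1\le K_1\lambda\le4,\quad 1\le K(\lambda+y)\le4. \tag{9}$$

The aim is to estimate $MQv=\sum_i\zeta_ie_iu_i$. To control the variance in all directions at once, we first learn a matrix $W$ that weights the directions.

**Proposition 4** *With probability at least $1-\delta$, and from at most $Cs\Lambda^7\lambda^{-1}\log(T/\delta)$ samples, one can find $W\succeq0$ with $\operatorname{tr}W=1$ such that*

$$\sum_i\zeta_i\frac{e_i^2\,u_iu_i'}{3/K+e_i^2+u_i'Wu_i}\preceq\Big(2y+\frac{20\lambda}\Lambda\Big)I. \tag{10}$$

**Proof.** Let $\epsilon=1/(4\lceil\Lambda\rceil)$ and $\nu=\epsilon/K_1$. By Eq. (9), $\nu\le\lambda/(4\Lambda)\le1/K$. Let $\bar X$ be an average of $1/\nu$ samples of a row, and put $\bar e=v'\bar X$ and $\bar u=M\bar X$. For $W\succeq0$ of unit trace, define

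$$\omega(W)=\frac{\bar e^2}{\nu+\bar e^2+\bar u'W\bar u},\qquad S(W)=\sum_i\zeta_i\big(E_i\omega(W)\big)u_iu_i'.$$

By the Cauchy–Schwarz inequality,

$$e_i^2=(E_i\bar e)^2\le\big(E_i\omega(W)\big)\big(3\nu+e_i^2+u_i'Wu_i\big).$$

Hence the left side of Eq. (10) is at most $S(W)$. Moreover,

$$\omega(W)\,u_i'Wu_i\le2\bar e^2+2\|\bar u-u_i\|^2,$$

so for every such $W$,

$$\operatorname{tr}\big(WS(W)\big)\le2y+4\nu. \tag{11}$$

We now apply matrix multiplicative weights. Let $J=\lceil\Lambda^3\rceil$ and $\eta=K_1/(9\Lambda)$. For $j=1,\dots,J$, let $W_j$ be $\exp\big(\eta\sum_{k<j}\hat S_k\big)$ divided by its trace. Then use Prop. 2, with $K_1$ in place of $K$ and failure probability $\delta/J$, to find $\hat S_j$ with $\|\hat S_j-S(W_j)\|\le\nu$. The total cost is as stated.

Suppose all these estimates succeed. Then $\|\eta\hat S_j\|\le1/\Lambda\le1$. Use the Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$. They show that step $j$ increases $\log\operatorname{tr}\exp(\eta\sum_k\hat S_k)$ by at most $\eta\operatorname{tr}(W_j\hat S_j)+\Lambda^{-2}$. The initial value is $\log s\le\Lambda$. By Eq. (11),

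$$\lambda_{\max}\Big(\frac1J\sum_j\hat S_j\Big)\le2y+5\nu+\frac2{\eta\Lambda^2}\le2y+5\nu+\frac{18\lambda}\Lambda.$$

Take $W=J^{-1}\sum_jW_j$. Since $\omega(\cdot)$ is convex,

$$S(W)\preceq\frac1J\sum_jS(W_j)\preceq\Big(2y+6\nu+\frac{18\lambda}\Lambda\Big)I,$$

which proves Eq. (10). ■

**Proposition 5** *Given $W$ as in Prop. 4, there is a trial that uses at most $6K$ samples, and at most $C$ on average, whose output has mean $MQv$ and covariance $\Sigma$ satisfying*

$$\operatorname{tr}\Sigma\le CF(s\lambda,y),\qquad \|\Sigma\|\le CF(\lambda,y).$$

**Proof.** Let $L=\log_2(2K)$ and $\alpha=\min\{1,LK_1/(sK)\}$, and define

$$Bz=\tfrac1{\sqrt3}\big(v'z,\ (W+\alpha I)^{1/2}Mz\big).$$

Then $\|B\|\le1$. Draw $i$ from $\zeta$ and apply the selection rule. On rejection, output $Y=0$. On acceptance, form two fresh independent averages $\bar X,\tilde X$ of $K$ samples each, and output

$$Y=\chi\,(v'\bar X)\,M\tilde X.$$

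Its mean is $MQv$. By Eq. (9),

$$3\sum_i\zeta_i\|Bz_i\|^2\le y+2\lambda+2\alpha s\lambda\le16L/K.$$

So $\sum_i\zeta_i\pi_i^*\le C/K$, and the cost bounds follow from Prop. 1.

Let $\Gamma_i$ be the covariance of $MX$ given row $i$. It has trace at most 1. Using $E_i\chi^2\le K$,

$$\begin{aligned}E_i[YY']&\preceq(E_i\chi^2)(e_i^2+1/K)(u_iu_i'+\Gamma_i/K)\\&\preceq(E_i\chi^2)e_i^2u_iu_i'+u_iu_i'+(e_i^2+1/K)\Gamma_i.\end{aligned}$$

The other bound on $E_i\chi^2$, together with $e_i^2\le1$, now gives $\Sigma\preceq S_0+63LS_1$, where

$$S_0=\sum_i\zeta_i\big(2u_iu_i'+(e_i^2+1/K)\Gamma_i\big),\qquad S_1=\sum_i\zeta_i\frac{e_i^2u_iu_i'}{3/K+e_i^2+u_i'Wu_i+\alpha\|u_i\|^2}.$$

We have $\|S_0\|\le5\lambda+2y$ and $\operatorname{tr}S_0\le5s\lambda+2y$. Since $S_1\preceq2\lambda I$, Eq. (10) yields

$$\|S_1\|\le2\min\{\lambda,y\}+20\lambda/\Lambda.$$

Also, using $yK\le4$ and $1/K_1\le\lambda$,

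$$\operatorname{tr}S_1\le\min\{2s\lambda,\ y/\alpha\}\le2\min\{s\lambda,y\}+4s\lambda/L.$$

Finally, $L\le\log_2\big(8/(\lambda+y)\big)$. Hence $L\le C\Lambda$, and $Lq\le3\ell(q)$ for all $q\in[0,y]$. Both covariance bounds follow. ■

## 4 Confidence Regions

The variance of a correction depends on the current iterate through

$$D(r)=R(r)^2\,V\big(\lambda,y(r)\big).$$

We first show that this dependence is mild. Note that $F$ is nondecreasing in each argument. Since $\ell$ is concave with $\ell(0)=0$, we also have $F(ax,ay)\le aF(x,y)$ for $a\ge1$.

**Proposition 6** *For each $y\in[0,1]$ there are $p\in[0,2(s+t)\lambda\Lambda]$ and $q\in[0,(1+t)\Lambda]$ such that*

$$V(\lambda,\tilde y)\le p+q\tilde y\quad\text{for all }\tilde y\ge0,\qquad p+qy\le2V(\lambda,y). \tag{12}$$

*Consequently, for all $r,\tilde r$,*

$$D(\tilde r)\le4D(r)+6(s+t)\Lambda\,\|\tilde r-r\|_H^2. \tag{13}$$

**Proof.** Fix $x\ge\lambda$. If $y\ge x$, use the bound

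$$F(x,\tilde y)\le x+\ell(x)+\tilde y.$$

If $y<x$, let $y_0=\max\{y,\lambda\}\le\min\{x,1\}$. The tangent to $\ell$ at $y_0$ gives

$$F(x,\tilde y)\le x+y_0+\tilde y\log(e/y_0).$$

In both cases the affine bound has intercept at most $2x\Lambda$, slope at most $\Lambda$, and value at most $2F(x,y)$ at $\tilde y=y$. Combining the bounds for $x=s\lambda$ and $x=\lambda$, with weights 1 and $t$, proves Eq. (12).

Now take $y=y(r)$. Since $G\preceq H$ and $\lambda I\preceq H$,

$$\begin{aligned}D(\tilde r)&\le pR(\tilde r)^2+q\|A\Phi\tilde r-b\|_\zeta^2\\&\le2R(r)^2(p+qy)+2(p/\lambda+q)\|\tilde r-r\|_H^2.\end{aligned}$$

This gives Eq. (13). ■

The following is the main upper bound.

**Proposition 7** *Assume Eqs. (2) and (5). The method of Section 2 reads at most $T$ entries of $A$. With probability at least $1-\theta$, it satisfies $\frac45H\preceq\hat H\preceq\frac65H$ and*

$$\|\hat r-r_\beta^*\|_H\le\hat\sigma\le C\sqrt{\frac{D(r_\beta^*)}{\lambda T}}. \tag{14}$$

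*On this event, the computable ellipsoid $\{r:\|r-\hat r\|_{\hat H}^2\le\frac65\hat\sigma^2\}$ contains $r_\beta^*$, and every solution $r^*$ of problem (1) satisfies*

$$\|\hat r-r^*\|\le\frac{C\,R(r_\beta^*)}\lambda\sqrt{\frac{V\big(\lambda,y(r_\beta^*)\big)}T}+\frac\beta\lambda\,\|\bar r-r^*\|. \tag{15}$$

**Proof.** *The pilot.* Suppose Eq. (6) holds. Since $\gamma\le\lambda$, we have $\pm(\hat H-H)\preceq H/5$. Hence $|\hat\lambda-\lambda|\le\lambda/5$, $\|M\|=1$, and $MQM'\preceq\frac32\lambda I$. Also, for every $r$,

$$0.7\le\frac{\hat\lambda+\hat y(r)}{\lambda+y(r)}\le1.3.$$

At step $k$, take $K_1$ and $K$ to be the least members of $\{1,2,4,\dots\}$ that are at least $1.3/\hat\lambda$ and $1.3/(\hat\lambda+\hat y(r_k))$, respectively. Then Eq. (9) holds with $v=v(r_k)$.

*Cost and failure probability.* By Prop. 3, the pilot uses at most $Cst\Lambda^2/\gamma\le CT/C_0$ samples. Since $k_1\le C\Lambda$ and $\log(T/\delta_k)\le Ct\Lambda$, the $k_1$ designs together use at most $Cst\Lambda^9/\lambda\le CT/C_0$. For large $C_0$, these two costs sum to at most $T/2$.

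By Prop. 5 and fact (c), the trials of step $k$ use at most $CN_k$ samples, except with probability $e^{-N_k/(6K)}$. Choose $C_1$ so that these cost bounds sum to at most $T/2$. For large $C_0$, Eq. (5) gives

$$\frac{N_k}K\ge\frac{\lambda T}{C\Lambda^2}\ge\frac{C_0\,t\Lambda^7}C.$$

Thus the exceptional probability is at most $\delta_k$, and $N_k$ is large enough for fact (a).

Conditionally on the past, each of the design, the cost bound, and the mean estimate at step $k$ fails with probability at most $\delta_k$. The total failure probability is at most $\theta/2+3\sum_k\delta_k<\theta$. Assume from now on that no failure occurs.

*The error.* Let $\Delta_k=\|r_k-r_\beta^*\|_H$ and $\sigma=\sqrt{D(r_\beta^*)/(\lambda T)}$. By Eq. (7),

$$r_{k-1}-r_\beta^*=(I-\hat H^{-1}H)(r_k-r_\beta^*)-\hat H^{-1}\big(\hat g_k-(Gr_k-c)\big).$$

The first term has $H$-norm at most $\Delta_k/4$. The squared $H$-norm of the second is at most

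$$\frac{5R(r_k)^2}{4\hat\lambda}\,\big\|\hat\mu_k-MQv(r_k)\big\|^2\le\frac{Ck^3D(r_k)}{\lambda T},$$

by fact (a), Prop. 5, and $\log(2/\delta_k)\le Ckt$.

Apply Eq. (13), noting that $k^3(s+t)\Lambda/(\lambda T)\le C/C_0$. For large $C_0$ we obtain

$$\Delta_{k-1}\le\tfrac12\Delta_k+Ck^{3/2}\sigma.$$

Now $\Delta_{k_1}\le\sqrt2\,\|r_\beta^*\|$ because $\|H\|\le2$, while $\sigma\ge R(r_\beta^*)/\sqrt T$. Therefore

$$\Delta_0\le\frac{\Delta_{k_1}}T+C\sigma\sum_{k\ge1}2^{1-k}k^{3/2}\le C\sigma.$$

*The computed radius.* For large $C_0$, the last bound gives $6(s+t)\Lambda\Delta_0^2\le D(r_\beta^*)/2$. Using Eq. (13) in both directions,

$$\tfrac18D(r_\beta^*)\le D(\hat r)\le5D(r_\beta^*).$$

Write $y=y(\hat r)$. Equation (6) gives $y\le\bar y\le3(y+\gamma)$. Since $\Lambda\gamma\le\lambda$, Eq. (12) yields

$$V(\lambda,y)\le V(\lambda,\bar y)\le6V(\lambda,y)+3(1+t)\lambda\le9V(\lambda,y).$$

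Replacing $\lambda$ by $\hat\lambda$ changes $V$ by a factor between $4/5$ and $6/5$. Thus $\hat\sigma^2/C_2$ is within absolute constant factors of $\sigma^2$, and Eq. (14) holds for a sufficiently large absolute $C_2$.

Finally, Eq. (15) follows from $H\succeq\lambda I$ and $r_\beta^*-r^*=\beta H^{-1}(\bar r-r^*)$. ■

Like Prop. 4 of [WPB09], the bound (15) separates a simulation error from a regularization error. The gain in the simulation error comes from $V$, which is small when the matrix is nearly singular and the residual is small.

## 5 Lower Bounds

In this section $\beta=0$, and $\lambda$ is a lower bound on the eigenvalues of $G$. Let $\mathcal C(s,\lambda,\rho)$ be the class of problems, of all sizes $m$ and $n$, that satisfy Eq. (2) and

$$G\succeq\lambda I,\qquad\|r^*\|\le1,\qquad\|A\Phi r^*-b\|_\zeta\le\rho.$$

A *method* is given $b$, $\Phi$, $\zeta$, and the $p_{ij}$ free of charge. It reads at most $T$ entries of $A$, possibly adaptively and at random, and returns $\hat r$. It *has radius* $\sigma$ if $\mathbf P(\|\hat r-r^*\|\le\sigma)\ge1-\theta$ for every problem in the class. Let $\sigma^*$ be the infimum of these radii over all methods. We assume throughout that

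$$s\ge2,\qquad0<\lambda\le\frac1{256s},\qquad0<\rho\le1. \tag{16}$$

### 5.1 Coins with Biases at Many Scales

A coin of bias $\xi$ produces independent signs $\pm1$ with mean $\xi$. The logarithmic term in Eq. (4) arises because a single flip is informative about only a bounded number of scales of $\xi$.

For $0<q\le1/32$, let $L=\lfloor\log_4(1/(8q))\rfloor\ge1$, and set

$$\alpha_l=2^{-l},\qquad\xi_l=\tanh\alpha_l,\qquad\mu_l=\frac q{L\xi_l^2},\qquad l=1,\dots,L.$$

Since $\xi_l\ge0.9\,\alpha_l$, we have $\sum_l\mu_l\le2q4^L\le1/4$. For $|h|\le1/2$, let $\Pi_h$ put mass $(1+h)\mu_l/2$ at each of $\pm\xi_l$, and the remaining mass, at least $5/8$, at zero. Its second moment is $(1+h)q$.

**Proposition 8** *Draw a bias from $\Pi_h$ and flip the coin up to a bounded stopping time $N$. The law $P_h$ of the observed signs satisfies*

$$\mathrm{KL}(P_h\,\|\,P_{-h})\le C\,h^2\,\frac qL\,E_hN.$$

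**Proof.** Let $E^\circ$ denote expectation for a fair coin, and let $S_n$ be the sum of the first $n$ signs. Relative to the fair coin, the equal mixture of the biases $\pm\xi_l$ has likelihood ratio

$$Z_n^l=\frac{\cosh(\alpha_lS_n)}{\cosh^n\alpha_l}.$$

So $P_h$ has likelihood ratio $1+(1+h)Z$, where $Z=\sum_l\mu_l(Z_N^l-1)$. We have

$$1+(1-h)Z\ge\tfrac12\sum_l\mu_l(1+Z_N^l).$$

Let $\varphi(z)=(z-1)^2/(z+1)$. Bounding the Kullback–Leibler divergence by the chi-square divergence, and then using Cauchy–Schwarz,

$$\mathrm{KL}(P_h\|P_{-h})\le E^\circ\frac{4h^2Z^2}{1+(1-h)Z}\le8h^2\,E^\circ\sum_l\mu_l\varphi(Z_N^l). \tag{17}$$

Under the fair coin, the next flip changes $z=Z_n^l$ to $z(1\pm w)$ with equal probabilities, where $w=\xi_l\tanh(\alpha_lS_n)$ and $|w|\le1/2$. Since $\varphi(z)=z-3+4/(1+z)$, the expected increase of $\varphi$ is

$$\frac{4z^2w^2}{(1+z)\big((1+z)^2-z^2w^2\big)}\le6w^2\min\{z,1/z\}.$$

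With $a_l=\alpha_l|S_n|$, the expected increase of $\sum_l\mu_l\varphi(Z_n^l)$ is therefore at most

$$\frac{6q}L\sum_l\tanh^2(a_l)\,e^{-|\log Z_n^l|}. \tag{18}$$

We claim that the sum in Eq. (18) is at most $C$. The terms with $a_l\le2$ are bounded by $a_l^2$, and these form a geometric series. For $a_l>2$, use

$$a_l/2\le\log\cosh a_l\le a_l,\qquad\alpha_l^2/4\le\log\cosh\alpha_l\le\alpha_l^2/2.$$

If $n\alpha_l\le|S_n|/2$, then $\log Z_n^l\ge a_l/4$. If $n\alpha_l\ge8|S_n|$, then $\log Z_n^l\le-a_l$. These terms contribute at most $\sum_{a_l>2}e^{-a_l/4}\le C$. At most four indices remain, each contributing at most 1. This proves the claim.

Since $\varphi(Z_0^l)=0$, summing the expected increases up to time $N$ bounds Eq. (17) by $Ch^2(q/L)E^\circ N$. Finally, $E_hN\ge\frac58E^\circ N$. ■

### 5.2 The Optimal Radius

**Proposition 9** *Assume Eq. (16) and $\lambda\ge\lambda_T$. Then*

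$$\frac1C\min\left\{1,\frac1\lambda\sqrt{\frac{V(\lambda,\rho^2)}T}\right\}\le\sigma^*\le C\min\left\{1,\frac1\lambda\sqrt{\frac{V(\lambda,\rho^2)}T}\right\}.$$

**Proof.** The estimate $\hat r=0$ has radius 1. The other upper bound follows from Prop. 7, because $R(r^*)^2\le2$, $y(r^*)\le\rho^2$, and $V(\lambda,y)/\lambda^2$ is nonincreasing in $\lambda$. We prove the lower bound in four steps.

*Step 1: Realizing coins as matrix entries.* Specify a row by a number $b_i$, two vectors $f,g\in\Re^s$, and two biases $\xi^f,\xi^g$. Give the row $2n_0$ columns of its own, with $p_{ij}=1/(2n_0)$. On half of them, $\phi(j)=f$ and the numbers $n_0a_{ij}$ are flips of a coin of bias $\xi^f$. On the other half use $g$ and $\xi^g$. All other entries of the row vanish, and different rows are independent.

Condition (2) becomes $2\|f\|^2+2\|g\|^2+b_i^2\le1$. As $n_0\to\infty$, $\psi_i$ tends in probability to $\xi^ff+\xi^gg$. We describe each row by this limit. A term without a bias factor is deterministic, that is, it has bias 1. By exchangeability, we may assume that each new entry read from a half-row is the next flip of its coin.

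Let $\mathbf e_0,\dots,\mathbf e_{s-1}$ be the unit vectors of $\Re^s$. Take $d\in\{1,s-1\}$ and $x=8d\lambda\le1/32$. Each problem has three parts:

- The row $\mathbf e_0/2$, with $b_i=1/4$ and weight $1/4$.
- The rows $\mathbf e_k/2$ for $k>d$, with $b_i=0$, sharing weight $1/4$ equally. If there are none, a zero row is used.
- Groups $k=1,\dots,d$, each of weight $1/(2d)$, made of equally weighted subgroups of $m_0$ rows each.

*Step 2: Three families.* Let $h\in\{-\eta,\eta\}^d$, where $0<\eta\le1/2$. Group $k$ takes one of the following forms.

(I) There is one subgroup, with rows $\sqrt x\,\mathbf e_k+\xi\mathbf e_0/2$, where $\xi=-\sqrt x\,h_k$ and $b_i=0$.

(II) This form is used only if $\rho^2\ge x$. One subgroup has rows $\sqrt x\,\mathbf e_k$ and $b_i=0$. A second has rows $\xi\mathbf e_k/2$, where $\xi=xh_k/\rho$ and $b_i=\rho/2$.

(III) Let $q=\min\{x,\rho^2\}$. This form is used only if $\ell(q)\ge x$. There are three subgroups, all with $b_i=0$. Their rows are, respectively,

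$$\sqrt x\,\mathbf e_k,\qquad\xi(\mathbf e_0+\mathbf e_k)/4\ \text{ with }\xi\sim\Pi_{-h_k},\qquad\xi(\mathbf e_0-\mathbf e_k)/4\ \text{ with }\xi\sim\Pi_{h_k}.$$

All these rows satisfy Eq. (2), and the data given free to the method do not depend on $h$. As $m_0,n_0\to\infty$, the matrix $Q$ converges in probability. Let $r^h$ solve the limiting problem. Its coordinates beyond $d$ vanish.

The limiting $G$ satisfies $G\succ\lambda I$. In (II) and (III) the deterministic rows alone ensure this, since $x/(6d)>\lambda$ and $1/(16s)>\lambda$. In (I), use

$$(w_k-h_kw_0/2)^2\ge w_k^2/2-h_k^2w_0^2/4.$$

This bounds $w'Gw$ below by a diagonal form, with coefficient $1/16-x/32$ on $w_0^2$ and $x/(4d)$ on $w_1^2,\dots,w_d^2$.

We next compute the solutions and residuals.

In (I), the residual is zero, $r_0^h=1/2$, and $r_k^h=h_k/4$.

In (II), $r_0^h=1/2$ and $r_k^h=h_k/(4+x\eta^2/\rho^2)$. Evaluating the cost at $\mathbf e_0/2$ shows that the squared residual is at most $\rho^2/16$.

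In (III), the same evaluation bounds the squared residual by $q/192$. The first row contributes $(r_0^h-1/2)^2/16$ to it, so $r_0^h\in[0.4,0.6]$. The $k$th normal equation gives $r_k^h=r_0^hh_kq/(8x+q)$.

Thus in all cases

$$\tau/25\le r_k^h/h_k\le\tau/4,\qquad k=1,\dots,d, \tag{19}$$

where $\tau=1$ in (I) and (II), and $\tau=q/x$ in (III). If $d\tau^2\eta^2\le1$, then $\|r^h\|<1$. The limiting problem then satisfies the eigenvalue, norm, and residual constraints strictly. So the random problem belongs to $\mathcal C(s,\lambda,\rho)$ with probability tending to one, and its solution tends to $r^h$ in probability.

*Step 3: Information per entry.* Let $P_h$ be the law of everything a method observes. Let $T_k$ count its reads in group $k$, and let $h^k$ be $h$ with the $k$th sign reversed. We claim that

$$\mathrm{KL}(P_h\|P_{h^k})\le J\eta^2E_hT_k, \tag{20}$$

where $J=Cx$ in (I), $J=Cx^2/\rho^2$ in (II), and $J=Cq/\log(e/q)$ in (III), with $C\ge1$.

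For (I) and (II), this is the chain rule. Indeed, one flip with bias $\xi$ has divergence at most $6\xi^2$ from one flip with bias $-\xi$, when $|\xi|\le1/2$.

For (III), the log-likelihood ratio is the sum of the log-likelihood ratios of the strings read from the random rows of group $k$. Fix one such row, and condition on the method's random seed and on all the other rows. This leaves the law of the fixed row unchanged, and makes the number of its flips that are read a bounded stopping time. Apply Prop. 8, take expectations, and sum over the rows. Since $L\ge\log(e/q)/C$, Eq. (20) follows.

*Step 4: Testing.* Take $(d,\nu)=(1,t)$ or $(d,\nu)=(s-1,s-1)$, and set

$$\eta^2=\frac14\min\Big\{\frac1{d\tau^2},\ \frac\nu{TJ}\Big\}.$$

We must check that $\eta\le1/2$. This is immediate when $\tau=1$. In (III), we have $\lambda\le x\le\ell(q)\le2\sqrt q$, so $\log(e/q)\le3\Lambda$ and $J\ge x/(9\Lambda^2)$. Hence $\nu/(TJ)\le2t\Lambda^2/(\lambda T)\le1$.

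Use the signs of $\hat r_1,\dots,\hat r_d$ to guess the signs of $h$. We apply the standard testing inequalities in [Tsy09, Ch. 2].

If $(d,\nu)=(1,t)$, the divergence in Eq. (20) is at most $t/4$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So for one value of $h$, the guess is wrong with probability at least $\frac14\theta^{1/4}\ge2\theta$.

If $(d,\nu)=(s-1,s-1)$, the average of Eq. (20) over $h$ and $k$ is at most $J\eta^2T/d\le1/4$. By Pinsker's inequality, the average total variation distance is less than $1/2$. As in Assouad's lemma, for some $h$ the expected fraction of wrong signs is then at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/7\ge2\theta$.

In either case, Eq. (19) shows that for some $h$, with probability at least $2\theta$,

$$\|\hat r-r^h\|^2\ge\frac{d\tau^2\eta^2}C\ge\frac1C\min\Big\{1,\ \frac{d\nu\tau^2}{TJ}\Big\}. \tag{21}$$

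This holds uniformly in $m_0$ and $n_0$. Take them large and use Step 2. Some fixed problem in the class then satisfies Eq. (21), with $r^*$ in place of $r^h$ and a larger $C$, with probability greater than $\theta$.

In the three families, $x^2\tau^2/J$ equals $x/C$, $\rho^2/C$, and $\ell(q)/C$, respectively. Choose the family corresponding to the largest of $x,\rho^2,\ell(q)$. Its condition of use then holds, and

$$\frac{\tau^2}J\ge\frac{F(x,\rho^2)}{Cx^2}.$$

Since $x=8d\lambda$, the two choices of $(d,\nu)$ give

$$(\sigma^*)^2\ge\frac1C\min\Big\{1,\frac{tF(\lambda,\rho^2)}{\lambda^2T}\Big\},\qquad(\sigma^*)^2\ge\frac1C\min\Big\{1,\frac{F(s\lambda,\rho^2)}{\lambda^2T}\Big\}.$$

Together these prove the lower bound. ■

Family (I) uses no assumption on $T$. It shows that $T$ must be at least of order $s/\lambda$ before the radius can fall below a small absolute constant. The requirement $\lambda\ge\lambda_T$ is thus necessary for such accuracy, up to a factor of order $t\log^9T$.

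### 5.3 Methods That Read Few Entries per Row

**Proposition 10** *Assume Eq. (16). Suppose a method reads at most $k$ entries in each row, or draws rows independently from $\zeta$ and reads at most $k$ entries per draw. Then its radius on $\mathcal C(s,\lambda,\rho)$ is at least*

$$\frac1C\min\left\{1,\ \frac1{k\lambda}\sqrt{\frac tT}\right\}.$$

**Proof.** Use family (I) with $d=1$, but multiply each row of the group by an independent, hidden, uniform sign $\varsigma$. To realize this, take $f=\mathbf e_1/2$ and $g=\mathbf e_0/2$, with biases $2\varsigma\sqrt x$ and $-\varsigma\sqrt x\,h$. Equation (2) holds, and the limiting matrix $Q$ is unchanged.

Suppose fewer than $k$ signs have been read from a row, with sums $S^f$ and $S^g$ on its two coins. The conditional mean of $\varsigma$ is

$$\tanh\big(S^f\operatorname{artanh}(2\sqrt x)-S^g\operatorname{artanh}(\sqrt x\,h)\big).$$

For $|h|\le1/2$, this quantity and its derivative in $h$ are at most $Ck\sqrt x$ in absolute value. The conditional mean of the next sign is this quantity times $2\sqrt x$ or $-\sqrt x\,h$. It therefore has absolute value at most $1/2$, and its derivative in $h$ is at most $Ckx$ in absolute value.

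By the chain rule, Eq. (20) holds with $J=Ck^2x^2$. Step 4 of the preceding proof, with $(d,\nu)=(1,t)$ and $\tau=1$, gives the bound.

If rows are drawn independently from $\zeta$, the probability that some row of the group is drawn twice tends to zero as $m_0\to\infty$. The deterministic rows carry no information about $h$, so the same bound holds. ■

With $k=2$, this covers every estimate computed from independent triples whose rows are drawn from $\zeta$, whatever the column distribution, weighting, or regularization.

## 6 Conclusion

Under a second-moment bound, and above a sample size that is necessary up to logarithmic factors, we have obtained a computable confidence region for simulation-based least squares. On the class of Section 5, its radius has the optimal order simultaneously in the dimension, the smallest eigenvalue, the residual, the confidence level, and the number of entries read. For nearly consistent problems, the factor $\|G^{-1}\|$ in the earlier radius is a consequence of triple sampling, and sequential sampling reduces it to $\|G^{-1}\|^{1/2}$.

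The absolute constants and the exponent 9 have not been optimized, and the method has not been tested numerically. Two questions remain open: the exact order of the radius when $\lambda<\lambda_T$, and the optimal radius when the entries of $A$ come from a smooth kernel.

## References

[AHNX25] B. Adcock, B. Hientzsch, A. Narayan, and Y. Xu. Hybrid least squares for learning functions from highly noisy data. arXiv:2507.02215, 2025.

[AK16] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63, 2016.

[BY09] D. P. Bertsekas and H. Yu. Projected equation methods for approximate solution of large linear systems. *J. of Computational and Applied Mathematics*, 227:27–50, 2009.

[CSS11] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 57, 2011.

[DCMW19] M. Dereziński, K. L. Clarkson, M. W. Mahoney, and M. K. Warmuth. Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression. arXiv:1902.00995, 2019.

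[Hal62] J. H. Halton. Sequential Monte Carlo. *Proc. Cambridge Philosophical Society*, 58:57–78, 1962.

[Hop20] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics*, 48, 2020.

[JHR16] K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *Advances in Neural Information Processing Systems*, 2016.

[KLM+17] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. *SIAM Journal on Computing*, 46, 2017.

[LM19] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47:783–794, 2019.

[LV21] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[Min18] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46:2871–2903, 2018.

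[MMLG10] O.-A. Maillard, R. Munos, A. Lazaric, and M. Ghavamzadeh. Finite-sample analysis of Bellman residual minimization. *Proc. Asian Conference on Machine Learning*, 2010.

[MPW23] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research*, 48, 2023.

[PS12] B. Á. Pires and C. Szepesvári. Statistical linear estimation with penalized estimators: An application to reinforcement learning. *Proc. International Conference on Machine Learning*, 2012.

[RG15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[SAS11] Y. Sun, D. W. Apley, and J. Staum. Efficient nested simulation for estimating the variance of a conditional expectation. *Operations Research*, 59:998–1007, 2011.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

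[WB14] M. Wang and D. P. Bertsekas. Stabilization of stochastic iterative methods for singular and nearly singular linear systems. *Mathematics of Operations Research*, 39, 2014.

[Wed73] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13:217–232, 1973.

[WPB09] M. Wang, N. Polydorides, and D. P. Bertsekas. Approximate simulation-based solution of large-scale least squares problems. *Lab. for Information and Decision Systems Report, MIT*, 2009.

[XWN24] E. Xia, M. J. Wainwright, and W. Newey. Instrumental variables: A non-asymptotic viewpoint. arXiv:2410.02015, 2024.
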